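# SHARP PER-LINK SEMIDEFINITE RELAXATION GAPS FOR SECURE FULL-DUPLEX TWO-WAY LINEAR RELAY NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider two single-antenna nodes that exchange Gaussian signals through a full-duplex multiantenna relay, without direct links, while a single-antenna eavesdropper listens. The relay knows only that the channels lie in a finite set. The semidefinite relaxation (SDR) of the sum secrecy rate maximization problem then need not have a rank-one solution. We determine the exact worst-case loss per link in realizing the SDR rates, over all linear relays of any block length under an average power constraint. If the uplink is known and the relay may conjugate its samples, the loss is $\gamma+\log 2-1$ nats (0.390 bit), where $\gamma$ is Euler's constant. If either condition is dropped, it is $\gamma$ nats (0.833 bit). The known guarantees for stochastic Alamouti coding and stochastic beamforming are therefore the best possible. The converses follow from dimension-free bounds on the expected log-determinant of Gaussian matrices whose rows are linear or conjugate-linear in the channel.

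**Index Terms**— physical-layer security, full-duplex relay, semidefinite relaxation, space-time coding, random matrices

## 1. INTRODUCTION

Semidefinite relaxation (SDR) is a standard tool for designing amplify-and-forward (AF) relays. Its usefulness depends on whether a relay can deliver the rates that the relaxation promises. For secure full-duplex two-way relaying with known channels, Li and Han [1] used rank reduction [2] to turn a relaxed solution into an AF matrix. Li, Ma and Han [3] added direct links to the eavesdropper and realized rank-two solutions with the Alamouti code [4]. Such arguments need the number of quadratic forms to be small. They do not apply when one design must serve many receivers or many possible channels.

For that situation, the best known remedy is to randomize the beamformer over time. Narula, Trott and Wornell [5] showed that this loses at most 0.833 bit in open-loop transmission. Wu, Ma and So [6] and Domanovitz and Erez [7] reduced the loss to 0.39 bit by adding the Alamouti code. Stochastic AF relays were analyzed in [8], and Alamouti AF relays in [9]. These are guarantees for particular schemes. In the other direction, rate-one complex orthogonal designs do not exist for more than two antennas [10], but this does not exclude long codes with vanishing loss. Hassibi and Hochwald [11] optimized general linear space-time codes numerically at fixed lengths. We know of no published converse that matches either constant over all block lengths.

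In this work, we prove such converses. There are two contributions: 1) For the network of [1] with finitely many channel states, we find the exact worst-case per-link loss of linear relaying relative to the SDR (Theorem 1). 2) We bound the ergodic mutual information of every rate-one linear space-time code with one receive antenna in i.i.d. Rayleigh fading (Theorem 2). At average signal-to-noise ratio (SNR) $t$, no complex-linear code beats a single transmit antenna, and no real-linear code beats the Alamouti code at SNR $t+\log(1+t)$. The logarithmic term can be removed if the code loads its input and output dimensions evenly.

We use Gaussian integration by parts for resolvents, as in [12], Stein's method [13], and the doubly stochastic normalization of operator scaling [14]. The main new step is a signed integration by parts that controls an arbitrary imbalance between the linear and conjugate-linear parts of a code.

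## 2. SYSTEM MODEL AND PROBLEM FORMULATION

Alice, Bob and Eve each receive on one antenna and hear only the relay, which has $N$ transmit antennas. Alice and Bob send independent i.i.d. sequences $x_i(k)\sim\mathcal{CN}(0,p_i)$. As in [1], the relay removes its self-interference by projecting its received signal. This leaves

$$y_R(k)=f_Ax_A(k)+f_Bx_B(k)+n_R(k)\in\mathbb C^{M},\qquad n_R(k)\sim\mathcal{CN}(0,\sigma_R^2I),$$

where $M$ is the dimension after projection. Node $i\in\{A,B,E\}$ receives

$$y_i(k)=h_{Ri}^Hx_R(k)+n_i(k),\qquad n_i(k)\sim\mathcal{CN}(0,c_i),$$

where $c_i>0$ includes any residual self-interference. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

The *state* $(f_A,f_B,h_{RA},h_{RB},h_{RE})$ is a fixed element of a finite set $\mathcal S$. The receivers know the state, while the relay knows only $\mathcal S$. We say that *the uplink is known* if $(f_A,f_B)$ is the same in all states. The model of [1] has $|\mathcal S|=1$.

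A *widely linear relay* of block length $n$ maps each received block $y_R\in\mathbb C^{nM}$ to

$$x_R=\mathcal T(y_R)+z\in\mathbb C^{nN}.$$

Here $\mathcal T$ is any real-linear map, and $z$ is independent zero-mean Gaussian artificial noise with any covariance. The relay is *strictly linear* if $\mathcal T$ is complex-linear. It is *feasible* if $\mathbb E\|x_R\|^2\le nP_R$ in every state. Its rates are

$$R_A=\min_{\mathcal S}\tfrac1nI(x_B;y_A|x_A),\quad R_B=\min_{\mathcal S}\tfrac1nI(x_A;y_B|x_B),\quad R_E=\max_{\mathcal S}\tfrac1nI(x_A,x_B;y_E).$$

The sum secrecy rate maximization (SSRM) problem is to maximize $R_A+R_B-R_E$ over feasible relays of all block lengths.

The SDR starts from the memoryless relay $x_R=Wy_R+z$ with $z\sim\mathcal{CN}(0,Q)$, and replaces $\mathrm{vec}(W)\mathrm{vec}(W)^H$ by an arbitrary $\mathcal W\succeq0$. Write $\langle q\rangle$ for the resulting value of a Hermitian form $q(W)$, and put

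$$\eta_i=c_i+\sigma_R^2\langle\|h_{Ri}^HW\|^2\rangle+h_{Ri}^HQh_{Ri},\qquad s_{ij}=p_j\langle|h_{Ri}^HWf_j|^2\rangle .$$

The relaxed rates are

$$r_A=\min_{\mathcal S}\log\Big(1+\frac{s_{AB}}{\eta_A}\Big),\quad r_B=\min_{\mathcal S}\log\Big(1+\frac{s_{BA}}{\eta_B}\Big),\quad r_E=\max_{\mathcal S}\log\Big(1+\frac{s_{EA}+s_{EB}}{\eta_E}\Big).\tag{1}$$

The SDR maximizes $r_A+r_B-r_E$ over $\mathcal W,Q\succeq0$ such that, in every state,

$$\big\langle p_A\|Wf_A\|^2+p_B\|Wf_B\|^2+\sigma_R^2\|W\|^2\big\rangle+\mathrm{Tr}\,Q\le P_R.\tag{2}$$

Our question is this: *How closely can a linear relay realize the rates (1) when $\mathcal W$ has arbitrary rank?*

Fix a class of networks and a class of relays. Call a loss $\delta$ *attainable* if, for every network, every feasible $(\mathcal W,Q)$ and every $\epsilon>0$, some feasible relay has

$$R_A\ge r_A-\delta-\epsilon,\qquad R_B\ge r_B-\delta-\epsilon,\qquad R_E\le r_E+\delta+\epsilon .$$

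Let $\Gamma_d$ be the average of $d$ independent unit-mean exponential variables, and define

$$\delta_d=-\mathbb E\log\Gamma_d=\gamma+\log d-\sum_{k=1}^{d-1}\frac1k .$$

Thus $\delta_1=\gamma$, $\delta_2=\gamma+\log2-1$, and $\delta_d\to0$ as $d\to\infty$.

**Theorem 1** *Let $M$, $N$ and $|\mathcal S|$ range over all finite values. The smallest attainable loss $\delta^\star$ equals*

1. *$\delta_2$ for widely linear relays when the uplink is known;*
2. *$\delta_1$ for strictly linear relays, whether or not the uplink is known;*
3. *$\delta_1$ for widely linear relays when the uplink may depend on the state.*

*In each case, the supremum over networks of the SDR value minus the SSRM value lies in $[2\delta^\star,3\delta^\star]$.*

## 3. A RANDOM MATRIX APPROACH TO THE SDR GAP

We first isolate one source and one receiver. A *link code* sends $T_ix+T_i'\bar x\in\mathbb C^n$ from antenna $i=1,\dots,N$, where $x\sim\mathcal{CN}(0,I_n)$. These are the rate-one linear dispersion codes of [11]. The code has power $t=\frac1n\sum_i(\|T_i\|^2+\|T_i'\|^2)$, and it is strictly linear if all $T_i'=0$. Let $\rho(h)$ be its mutual information per slot when antenna $i$ has gain $h_i$ and the noise has unit variance. With $T(h)=\sum_ih_iT_i$ and $T'(h)=\sum_ih_iT_i'$,

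$$\rho(h)=\frac1m\log\det(I+Z^HZ),\qquad Z=\begin{bmatrix}T(h)&T'(h)\\ \overline{T'(h)}&\overline{T(h)}\end{bmatrix},\qquad m=2n.\tag{3}$$

For a strictly linear code we may instead take $Z=T(h)$ and $m=n$.

**Claim 1** *For every $n$, $|\rho(h)-\rho(h')|\le\sqrt t\,\|h-h'\|$. Deleting the matrices $T_i'$ changes $\rho(h)$ by at most $\sqrt{t'}\,\|h\|$, where $t'=\frac1n\sum_i\|T_i'\|^2$.*

*Proof.* The gradient of (3) in $Z$ is $\frac2mZ(I+Z^HZ)^{-1}$, whose norm is at most $m^{-1/2}$. By Cauchy–Schwarz, the two changes of $Z$ have norms at most $\sqrt{mt}\,\|h-h'\|$ and $\sqrt{mt'}\,\|h\|$. ∎

More generally, a *code matrix* is a random $m\times m$ matrix

$$Z=\sum_i(h_iA_i+\bar h_iB_i),\qquad \Sigma A_i=A_i,\quad\Sigma B_i=-B_i,$$

where the sum is finite, the $h_i$ are i.i.d. $\mathcal{CN}(0,1)$, and $\Sigma$ is a diagonal matrix of signs. Each row is thus linear in $h$ or in $\bar h$. Put

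$$\mathcal I(Z)=\tfrac1m\mathbb E\log\det(I+Z^HZ),\qquad P_r=\mathbb EZZ^H,\qquad P_c=\mathbb EZ^HZ,$$

and let $C_d(t)=\mathbb E\log(1+t\Gamma_d)$. Note that $P_r$ commutes with $\Sigma$.

**Theorem 2** *Let $t>0$, and let $Z$ be a code matrix of any size with $\mathbb E\|Z\|^2\le mt$.*

*(a) If $\Sigma=I$, then $\mathcal I(Z)\le C_1(t)$.*

*(b) If $P_r\preceq tI$ and $P_c\preceq tI$, then $\mathcal I(Z)\le C_2(t)$.*

*(c) In all cases, $\mathcal I(Z)\le C_2\big(t+\log(1+t)\big)$.*

A single antenna attains (a), and the Alamouti code attains (b). The proof is given in Section 4. We first use the theorem to bound the worst channel on a sphere. Below, $d=1$ refers to strictly linear codes and $d=2$ to all link codes.

**Proposition 1** *Let $N\ge d$. Let $\rho_d^\star(N,t)$ be the supremum of $\min_{\|h\|^2=N}\rho(h)$ over link codes of all block lengths and power at most $t$. Then*

$$\lim_{t\to\infty}\big[\log(1+t)-\rho_d^\star(N,t)\big]=\delta_d-\delta_N .$$

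*Proof.* Let $\theta$ be uniform on the sphere $\|\theta\|^2=N$. A standard complex Gaussian vector has the law of $\sqrt{\Gamma_N}\,\theta$, with independent factors. The function $u\mapsto\rho(e^{u/2}\theta)$ is convex, and $\mathbb E\log(e^{\delta_N}\Gamma_N)=0$. Jensen's inequality gives

$$\min_\theta\rho(\theta)\le\mathbb E\rho(\theta)\le\mathbb E\rho\Big(\sqrt{e^{\delta_N}\Gamma_N}\,\theta\Big)=\mathcal I(e^{\delta_N/2}Z).$$

Since $C_d(t)=\log t-\delta_d+o(1)$, Theorem 2(a) and (c) bound this by $\log t+\delta_N-\delta_d+o(1)$, uniformly over codes.

For the reverse inequality, follow [5, 7]. Send the uncoded symbol ($d=1$) or the Alamouti code ($d=2$) on $d$ random orthonormal beams. The gain of any $\theta$ has the law of $(|\theta_1|^2+\dots+|\theta_d|^2)/d$, whose expected logarithm is $\delta_N-\delta_d$. Concatenate many independent draws. The law of large numbers, Claim 1 and compactness of the sphere give deterministic codes that approach the expected rate uniformly in $\theta$. ∎

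### 3.1. Proof of Theorem 1: Attainability

We adapt the schemes of [6, 8, 9]. Draw independent matrices $W_1,\dots,W_d$ with $\mathrm{vec}(W_l)\sim\mathcal{CN}(0,\mathcal W/d)$, and add artificial noise $\mathcal{CN}(0,Q)$ in each slot.

For $d=1$, the relay forwards $W_1y_R$. For $d=2$, assume that the uplink is known. After absorbing a phase into $x_B$, choose an orthonormal basis in which $f_A$ and $f_B$ are real. In two slots the relay forwards

$$W_1y_R(1)-W_2\overline{y_R(2)}\qquad\text{and}\qquad W_1y_R(2)+W_2\overline{y_R(1)} .$$

Put $w_l=h_{Ri}^HW_l$. If receiver $i$ conjugates its second sample, it sees $(y_R(1),\overline{y_R(2)})$ through the matrix

$$\begin{bmatrix}w_1&-w_2\\ \bar w_2&\bar w_1\end{bmatrix}.$$

Its rows are orthogonal and have equal norms. This remains true when $w_l$ is replaced by $w_lf_j$, because $f_j$ is real. Hence, for both values of $d$, the rates and power in each state are the expressions in (1) and (2) with $\langle q\rangle$ replaced by $\hat q=\sum_lq(W_l)$.

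For a positive semidefinite form $q$, diagonalization shows that $\hat q$ is $\langle q\rangle$ times a convex combination of copies of $\Gamma_d$. For $c>0$, concavity gives

$$\log(c+\langle q\rangle)\ge\mathbb E\log(c+\hat q)\ge\mathbb E\log(c+\langle q\rangle\Gamma_d)\ge\log(c+\langle q\rangle)-\delta_d .$$

Each rate is a difference of two such logarithms. Its mean in each state is therefore within $\delta_d$ of the relaxed value, and the mean power satisfies (2). Since $\mathcal S$ is finite, a long realization of independent draws approximates all these means at once. Scaling it by a factor tending to one makes it feasible.

### 3.2. Proof of Theorem 1: Converse

Set $d=2$ in case 1 and $d=1$ in cases 2 and 3. Fix $\epsilon>0$. By Proposition 1, we can choose $N_0$ and then $t$ so that

$$\rho_d^\star(N_0,t)\le\log(1+t)-\delta_d+\epsilon .$$

Let $\mathcal H$ be a finite $(\epsilon/\sqrt t)$-net of the sphere $\|h\|^2=N_0$ in $\mathbb C^{N_0}$. In cases 1 and 2, let $M=1$ and $\mathcal V=\{1\}$. In case 3, let $M\ge2N_0t/\epsilon^2$ and $\mathcal V=M^{-1/2}\{\pm1,\pm\mathrm j\}^M$. The network has $N=N_0M$ and one state for each $(h,v)\in\mathcal H\times\mathcal V$:

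$$f_A=f_B=v,\qquad h_{RA}=h_{RB}=\bar h\otimes v,\qquad h_{RE}=0 .$$

Take $p_A=p_B=c_i=1$ and $P_R=2t$.

Let $Q=0$, and let $\mathcal W$ be the covariance of $W=w\otimes I_M$, where $w\sim\mathcal{CN}(0,t_0I/N_0)$ and $t_0=2t/(2+M\sigma_R^2)$. This point satisfies (2), and

$$r_A=r_B=\log\Big(1+\frac{t_0}{1+\sigma_R^2t_0}\Big),\qquad r_E=0 .$$

Choose $\sigma_R>0$ so small that $r_A\ge\log(1+t)-\epsilon$.

Now take any feasible relay, and write $\mathcal T(y)=\Theta y+\Theta'\bar y$. Split $\Theta$ and $\Theta'$ into $M\times M$ blocks $\Theta_\alpha$ and $\Theta'_\alpha$. The two sources consume equal relay power, so

$$\sum_\alpha\big(\|\Theta_\alpha v\|^2+\|\Theta'_\alpha\bar v\|^2\big)\le nt\qquad(v\in\mathcal V).\tag{4}$$

Removing the relay noise and the artificial noise can only increase $R_A$ and $R_B$. For fixed $v$, each direction then becomes a link code on $N_0$ antennas, with entries $v^H\Theta_\alpha v$ and $v^H\Theta'_\alpha\bar v$. By (4), its power is at most $t$. In cases 1 and 2, Claim 1 gives $R_A,R_B\le\rho_d^\star(N_0,t)+\epsilon$.

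In case 3, let $v$ be uniform on $\mathcal V$. The monomials $Mv_kv_l$ with $k\le l$ are orthonormal, so

$$\mathbb E|v^H\Theta'_\alpha\bar v|^2\le\frac{2}{M^2}\|\Theta'_\alpha\|^2=\frac2M\,\mathbb E\|\Theta'_\alpha\bar v\|^2 .$$

For some $v$, the conjugate-linear part of the link code therefore has power at most $2t/M$. By Claim 1, deleting it changes the rates by at most $\epsilon$. Hence $R_A,R_B\le\rho_1^\star(N_0,t)+2\epsilon$.

In all cases, every feasible relay satisfies $R_i\le r_i-\delta_d+4\epsilon$ for both $i=A$ and $i=B$. No loss below $\delta_d$ is attainable, and the SSRM gap is at least $2\delta_d-8\epsilon$. The upper bound $3\delta_d$ follows from Section 3.1. ∎

## 4. A RESOLVENT APPROACH TO THE MATRIX INEQUALITY

It remains to prove Theorem 2. For $a>0$, write

$$X=Z^HZ,\qquad F=(aI+X)^{-1},\qquad G=(aI+ZZ^H)^{-1},\qquad K=ZF=GZ .$$

Differentiation in $Z$ gives

$$dF=-F\,dZ^HK-K^HdZ\,F,\qquad dK=aG\,dZ\,F-K\,dZ^HK .\tag{5}$$

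Let $\partial_i$ and $\bar\partial_i$ be the Wirtinger derivatives in $h_i$. Then $\partial_iZ=A_i$, $\partial_iZ^H=B_i^H$, $\bar\partial_iZ=B_i$ and $\bar\partial_iZ^H=A_i^H$. For a smooth bounded matrix function $Y(h)$ with bounded derivatives, Gaussian integration by parts reads

$$\mathbb E\,\mathrm{Tr}(Z^HY)=\mathbb E\sum_i\mathrm{Tr}\big(A_i^H\partial_iY+B_i^H\bar\partial_iY\big).\tag{6}$$

Let $L$ run through all the matrices $A_i$ and $B_i$, so that $\sum_LLL^H=P_r$ and $\sum_LL^HL=P_c$. Taking $Y=K$ in (6) gives

$$\mathbb E\,\mathrm{Tr}(XF)=\mathbb E\Big[a\sum_L\mathrm{Tr}(L^HGLF)-2\sum_i\mathrm{Tr}(A_i^HKB_i^HK)\Big].\tag{7}$$

We also put $\Delta_L=GL-LF$ and

$$S=\sum_L\|\Delta_L\|^2=\mathrm{Tr}(P_rG^2)+\mathrm{Tr}(P_cF^2)-2\sum_L\mathrm{Tr}(L^HGLF).\tag{8}$$

### 4.1. Two Resolvent Inequalities

The imbalance between the two kinds of rows is described by

$$D=\sum_LL^H\Sigma L,\qquad U=aFDF,\qquad V=KDK^H,\qquad e(a)=\mathbb E\,\mathrm{Tr}(\Sigma V).$$

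We compare the spectrum of $X$ with $\Gamma_2$ through the function

$$\phi_a(x)=\frac{a+x/2}{(a+x)^2}-\frac{x}{a+x}.$$

It equals $\frac12(\vartheta'+\vartheta/x)-\vartheta$ for $\vartheta(x)=x/(a+x)$. Integration by parts against the density $4xe^{-2x}$ shows that $\mathbb E\phi_a(\Gamma_2)=0$.

**Proposition 2** *If $P_r=P_c=I$, then for all $a>0$,*

$$\mathbb E\,\mathrm{Tr}\,\phi_a(X)\ge\tfrac12e(a)+\tfrac a2\,\mathbb ES,\tag{9}$$

$$e(a)-\tfrac12e'(a)\ge\mathbb E\Big[a\,\mathrm{Tr}(DF^2DF)-\sqrt S\,\big(\|U\|+\|V\|\big)\Big].\tag{10}$$

The term $e(a)$ has no evident sign. Inequality (10) controls it, up to an error that the term $S$ in (9) will help to absorb.

*Proof.* Since $Z$ is square, $F$ and $G$ have the same spectrum. By (8), $\sum_L\mathrm{Tr}(L^HGLF)=\mathrm{Tr}\,F^2-S/2$. Let $\Pi_\pm=(I\pm\Sigma)/2$. Then

$$\mathrm{Tr}(A_i^HKB_i^HK)=\mathrm{Tr}\big[(\Pi_-KA_i^H)(\Pi_+KB_i^H)\big].$$

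Moreover, $\sum_iA_i^HA_i=(I+D)/2$ and $\sum_iB_i^HB_i=(I-D)/2$. Therefore

$$2\Big|\sum_i\mathrm{Tr}(A_i^HKB_i^HK)\Big|\le\sum_i\big(\|\Pi_-KA_i^H\|^2+\|\Pi_+KB_i^H\|^2\big)=\tfrac12\mathrm{Tr}(XF^2)-\tfrac12\mathrm{Tr}(\Sigma V).$$

Substitution in (7) proves (9).

For (10), use $Y=\Sigma J$ in (6), where $J=KDF$. The left side of (6) is then $e(a)$. By (5),

$$dJ=G\,dZ\,U-V\,dZ\,F-K\,dZ^HJ-J\,dZ^HK .$$

Since $A_i^H\Sigma=A_i^H$ and $B_i^H\Sigma=-B_i^H$, the terms containing $dZ^H$ contribute

$$-\mathrm{Tr}\big(A_i^HKB_i^HJ+A_i^HJB_i^HK\big)+\mathrm{Tr}\big(B_i^HKA_i^HJ+B_i^HJA_i^HK\big).$$

This vanishes by cyclicity of the trace. What remains is

$$e(a)=\mathbb E\sum_L\big[\mathrm{Tr}(L^H\Sigma GLU)-\mathrm{Tr}(L^H\Sigma VLF)\big].$$

Insert $GL=LF+\Delta_L$ in the first term and $LF=GL-\Delta_L$ in the second. This gives

$$e(a)=\mathbb E\Big[a\,\mathrm{Tr}(DF^2DF)-\mathrm{Tr}(\Sigma VG)+\sum_L\mathrm{Tr}\big((UL^H\Sigma+L^H\Sigma V)\Delta_L\big)\Big].$$

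From $\partial_aV=-GV-VG$ we get $\mathrm{Re}\,\mathbb E\,\mathrm{Tr}(\Sigma VG)=-e'(a)/2$. Also, $\sum_L\|UL^H\Sigma\|^2=\|U\|^2$ and $\sum_L\|L^H\Sigma V\|^2=\|V\|^2$. Taking real parts and applying Cauchy–Schwarz proves (10). ∎

### 4.2. The Integration Weights

We will integrate (9) and (10) over $a$. For $y>0$, define

$$\beta(y)=\int_0^y2ve^{-2v}\,dv,\qquad\omega(y)=\int_0^y2\Big(1-\frac vy\Big)e^{-2v}\,dv .$$

Then $0<\omega\le y$ and $\omega'=\beta/y^2$.

**Claim 2** *For all $y>0$,*

$$\beta\le\omega^2\qquad\text{and}\qquad(1+y)\beta+\Big(\frac1y-1\Big)\beta\omega\ge\frac32\omega^2 .$$

*Proof.* With $z=2y$, we have $\beta=\frac12(1-(1+z)e^{-z})$ and $\omega=(z-1+e^{-z})/z$. First,

$$2z^2e^{2z}(\omega^2-\beta)=(z^2-4z+2)e^{2z}+(z^3+z^2+4z-4)e^z+2 .$$

The constant Taylor coefficient is zero. For $k\ge1$, the coefficient of $z^k/k!$ is

$$(k-1)\big[2^{k-2}(k-8)+k^2-k+4\big].$$

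It vanishes for $k\le5$, equals $10$ and $84$ for $k=6$ and $7$, and is positive for $k\ge8$.

Second, $4z^2e^{2z}$ times the difference of the two sides of the other inequality is

$$(z^3-6z^2+18z-10)e^{2z}-(z^4+z^3+6z^2+16z-20)e^z+2z^2-2z-10 .$$

The coefficient of $z^k/k!$ vanishes for $k\le2$. For $k\ge3$ it is $2^{k-3}u_k-v_k$, where

$$u_k=k^3-15k^2+86k-80,\qquad v_k=(k)_4+(k)_3+6(k)_2+16k-20,$$

and $(k)_j$ is the falling factorial. Its values for $k=3,\dots,7$ are $0,12,40,160,686$. The sequence $u_k$ is increasing, and $v_{k+1}\le2v_k$ for $k\ge7$. By induction, all later coefficients are positive. ∎

### 4.3. Proof of Theorem 2(b)

*Step 1: Reduction to $P_r=P_c=tI$.* Let $\tau=\mathrm{Tr}(tI-P_r)=\mathrm{Tr}(tI-P_c)$. If $\tau>0$, put

$$Z'=\tau^{-1/2}(tI-P_r)^{1/2}\,\Xi\,(tI-P_c)^{1/2},$$

where $\Xi$ has new i.i.d. $\mathcal{CN}(0,1)$ entries. In the rows where $\Sigma=-1$, regard these entries as conjugates of new variables. Since $P_r$ commutes with $\Sigma$, the sum $Z+Z'$ is a code matrix, and both of its power matrices equal $tI$.

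By the Cauchy–Binet formula, $\log\det(I+(Z+\zeta Z')^H(Z+\zeta Z'))$ is the logarithm of a sum of squared moduli of polynomials in $\zeta$. It is therefore subharmonic in $\zeta$. Since $Z'$ is circularly symmetric, $\mathcal I(Z+Z')\ge\mathcal I(Z)$.

After dividing by $\sqrt t$, we may thus assume $P_r=P_c=I$. With $a_0=1/t$, we must show that

$$\Lambda:=m\,\mathbb E\log(a_0+\Gamma_2)-\mathbb E\log\det(a_0I+X)\ge0 .$$

*Step 2: Integration over $a$.* For $a=a_0+y$, define

$$\nu(a)=\frac1{a^2}\int_0^y2(a-v)e^{-2v}\,dv,\qquad b(a)=\frac{\beta(y)}a .$$

Both functions vanish at $a_0$ and are $O(1/a)$. Direct calculation gives

$$\tfrac12(a\nu)'+(a+\tfrac12)\nu=1,\qquad b'+2b=\nu,\qquad a\nu\ge\omega(y).\tag{11}$$

Fix $x\ge0$, and let $\mu(a)=(a+x)^{-1}-\mathbb E(a+\Gamma_2)^{-1}$. Since $\mathbb E\phi_a(\Gamma_2)=0$, we have $\phi_a(x)=-\frac a2\mu'+(a+\frac12)\mu$. Integration by parts and (11) give

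$$\int_{a_0}^\infty\nu\,\phi_a(x)\,da=\int_{a_0}^\infty\mu\,da=\mathbb E\log(a_0+\Gamma_2)-\log(a_0+x).$$

Hence $\Lambda=\int\nu\,\mathbb E\,\mathrm{Tr}\,\phi_a(X)\,da$. Here Fubini's theorem applies because $|\phi_a(x)|\le(1+x)/a$. Likewise, (11) and $e(a)=O(a^{-2})$ give $\int\nu e/2=\int b(e-e'/2)$. Proposition 2 now yields

$$\Lambda\ge\int_{a_0}^\infty\mathbb E\Big[\beta\,\mathrm{Tr}(DF^2DF)+\frac{a\nu}2S-b\sqrt S\,\big(\|U\|+\|V\|\big)\Big]da .$$

Completing the square in $\sqrt S$ bounds the last two terms below by $-\frac{b^2}{a\nu}(\|U\|^2+\|V\|^2)$. By (11) and Claim 2, $b^2/(a\nu)\le\beta\omega/a^2$. Therefore

$$\Lambda\ge\int_{a_0}^\infty\mathbb E\Big[\beta\,\mathrm{Tr}(DF^2DF)-\frac{\beta\omega}{a^2}\big(\|U\|^2+\|V\|^2\big)\Big]da.\tag{12}$$

If $D=0$, we are done. Assume from now on that $D\ne0$.

*Step 3: Reduction to one scalar variable.* Let $x_j$ be the eigenvalues of $X$, and let $D_{jk}$ be the entries of $D$ in an orthonormal eigenbasis. Define the law of $\xi\ge0$ by

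$$\mathbb Ef(\xi)=\|D\|^{-2}\,\mathbb E\sum_{j,k}|D_{jk}|^2\int_0^1f\big(sx_j+(1-s)x_k\big)\,ds .$$

This law does not depend on $a$. Since $\mathbb EX=I$, we have $\mathbb E\xi=\mathbb E\,\mathrm{Tr}(D^2X)/\|D\|^2=1$.

Put $g=(a+\xi)^{-1}$ and $g_j=(a+x_j)^{-1}$. For a fixed pair $(j,k)$,

$$\int_0^1g^2ds=g_jg_k,\qquad\int_0^1g^3ds=\tfrac12g_jg_k(g_j+g_k),\qquad\int_0^1g^4ds\ge g_j^2g_k^2 .$$

It follows that

$$x_jx_kg_j^2g_k^2=g_jg_k(1-ag_j)(1-ag_k)\le\int_0^1g^2(1-ag)^2ds=\int_0^1\xi^2g^4ds .$$

Expanding the traces in the eigenbasis, we obtain

$$\mathbb E\,\mathrm{Tr}(DF^2DF)=\|D\|^2\,\mathbb Eg^3,\qquad\mathbb E\big(\|U\|^2+\|V\|^2\big)\le\|D\|^2\,\mathbb E\big[(a^2+\xi^2)g^4\big].$$

Since $a\ge y$, we have $g^3\ge(y+\xi)g^4$ and $\beta\omega/a^2\le\omega\omega'$. Thus (12) implies

$$\frac{\Lambda}{\|D\|^2}\ge\mathbb E\int_0^\infty\big[\beta(y+\xi)-\beta\omega-\omega\omega'\xi^2\big]g^4\,dy,\tag{13}$$

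where $\beta$ and $\omega$ are evaluated at $y$, so that the first term is $\beta$ times $y+\xi$.

*Step 4: Positivity.* For fixed $\xi$, use $\xi g^4\le g^3-yg^4$ and integrate by parts:

$$\int_0^\infty\omega\omega'\xi^2g^4dy\le\xi\int_0^\infty\omega\omega'(g^3-yg^4)\,dy=\xi\int_0^\infty\Big(\frac32\omega^2-\frac{\beta\omega}y\Big)g^4dy .$$

The right side of (13) is therefore at least $\int_0^\infty\mathbb E[(p+q\xi)g^4]\,dy$, where

$$p=(y-\omega)\beta\ge0,\qquad q=\beta+\frac{\beta\omega}y-\frac32\omega^2 .$$

Claim 2 states that $p+q\ge0$. If $q\ge0$, the integrand is nonnegative. If $q<0$, note that $g^4$ decreases in $\xi$. Chebyshev's association inequality gives $\mathbb E[\xi g^4]\le\mathbb E\xi\,\mathbb Eg^4=\mathbb Eg^4$, so the integrand is at least $(p+q)\,\mathbb Eg^4\ge0$. Hence $\Lambda\ge0$. ∎

### 4.4. Proof of Theorem 2(a) and (c)

Under an average power constraint alone, $P_r$ and $P_c$ can be far from scalar. We control them at a maximizer.

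Fix $m$, $\Sigma$ and the number of Gaussian variables. Let $\Phi(t)$ be the maximum of $\mathcal I(\sqrt t\,Z)$ over the compact set of coefficients with $\mathbb E\|Z\|^2=m$. Each $\mathcal I(\sqrt t\,Z)$ has its $t$-derivative in $[0,1]$. Hence $\Phi$ is nondecreasing and Lipschitz, with $\Phi(0)=0$.

Let $\Phi$ be differentiable at $t>0$, and let $Z$ be a maximizer, scaled so that $\mathbb E\|Z\|^2=mt$. By the Lagrange rule, the gradient of $m\mathcal I$ is $\lambda$ times that of $\mathbb E\|Z\|^2$. The variation $Z\to(1+\epsilon)Z$ shows that $\lambda=\Phi'(t)>0$.

Let $v$ be a unit eigenvector of $P_c$ with eigenvalue $\kappa$. The variation $Z\to Z(I+\epsilon vv^H)$ gives

$$v^H\,\mathbb E\big[(I+Z^HZ)^{-1}\big]\,v=1-\lambda\kappa .\tag{14}$$

If $v$ is a common unit eigenvector of $P_r$ and $\Sigma$, the variation $Z\to(I+\epsilon vv^H)Z$ is admissible. It gives (14) with $ZZ^H$ in place of $Z^HZ$, where $\kappa$ is now the eigenvalue of $P_r$.

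*Part (a).* Here all $B_i=0$, so (7) and (8) give

$$\mathbb E\,\mathrm{Tr}(XF)\le\tfrac a2\,\mathbb E\,\mathrm{Tr}(P_rG^2+P_cF^2).$$

Integrate against $da/a$ over $[1,\infty)$ and use (14):

$$m\Phi(t)\le\tfrac12\mathrm{Tr}\big(P_r-\lambda P_r^2+P_c-\lambda P_c^2\big)\le m(t-\lambda t^2).$$

Thus $\Phi\le t-t^2\Phi'$ almost everywhere. Scalar integration by parts gives $C_1=t-t^2C_1'$. Hence $e^{-1/t}(\Phi-C_1)$ is nonincreasing. It tends to zero as $t\to0$, so $\Phi\le C_1$.

*Part (c).* By Jensen's inequality, the left side of (14) is at least $1/(1+\kappa)$. Every positive eigenvalue of $P_c$ or $P_r$ is therefore at most $1/\lambda-1$. Part (b) gives $\Phi(t)\le C_2(1/\lambda-1)$.

Define $u(t)$ by $\Phi(t)=C_2(u(t))$. This function is nondecreasing and locally Lipschitz, with $u(0)=0$. We have shown that $C_2'(u)u'=\lambda\le1/(1+u)$ almost everywhere. Since $\mathbb E\Gamma_2^{-1}=2$,

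$$C_2'(u)=\mathbb E\,\frac1{u+\Gamma_2^{-1}}\ge\frac1{u+2}.$$

So $\frac{1+u}{2+u}\,u'\le1$, which integrates to $u-\log(1+u/2)\le t$. This implies first $u\le2t$, and then $u\le t+\log(1+t)$. ∎

## 5. NUMERICAL VALUES AND CONCLUSIONS

Table 1 evaluates the exact high-SNR losses $\delta_d-\delta_N$ of Proposition 1. Already with three antennas, no block length brings the limiting loss below 0.136 bit.

**Table 1:** Smallest worst-channel loss of a link code at high SNR, in bits

| $N$ | 2 | 3 | 4 | 8 | $\infty$ |
|---|---|---|---|---|---|
| Strictly linear | 0.443 | 0.579 | 0.645 | 0.741 | 0.833 |
| Widely linear | 0 | 0.136 | 0.202 | 0.298 | 0.390 |

We have determined the worst-case per-link cost of realizing an SDR solution with a linear full-duplex two-way relay, for Gaussian sources and single-antenna terminals. Randomized two-slot Alamouti forwarding is worst-case optimal when the uplink is known, and randomized memoryless forwarding is worst-case optimal when it is not. A smaller universal loss in this model requires a nonlinear relay.

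Two points remain open. For widely linear codes under an average power constraint alone, we have not removed the term $\log(1+t)$ from Theorem 2(c). It amounts to about 0.2 dB at an SNR of 20 dB and does not affect the constants in Theorem 1 or Table 1. Also, although the per-link loss is exact, we have located the worst-case sum secrecy loss only between $2\delta^\star$ and $3\delta^\star$.
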